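\documentclass[a4paper, 12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}[section]

\newcommand{\nm}{{\sf N}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of Gibbs posterior concentration\\ for Youden's index cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Youden's index cutoff divides the range of a diagnostic test into ordered categories. \citet{syring.2021} proposed a Gibbs posterior distribution for the cutoff and derived its concentration rate from bracketing entropy, a decomposition into shells, and a separate bound on the normalizing constant. We give a short, self-contained proof based on Kolmogorov's maximal inequality. One argument covers known and estimated class probabilities and allows the learning rate to depend on the data. With estimated probabilities it improves the rate in the regular case from $n^{-1/4}$ to $n^{-1/3}$. The original statement is recovered for every pair of smoothness exponents for which it is true. For the remaining pairs we give a counterexample and the correct rate.
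\end{abstract}

\section{Introduction}

A continuous test result becomes a diagnosis when it is compared with a cutoff, and a common choice of cutoff is the one that maximizes Youden's index. This choice solves an optimization problem, so it can be studied without a model for the test results. A Gibbs posterior distribution \citep{bissiri.2016} combines the empirical version of that problem with prior information. The main theorem of \citet{syring.2021}, Theorem~4.1 there, describes how quickly this distribution concentrates on the true cutoff.

Several lines of work bear on that theorem. \citet{hsieh.1996} studied convergence rates of point estimators of the cutoff, and \citet{kim.pollard.1990} developed cube-root asymptotics for general discontinuous criteria. \citet{syring.martin.2017} obtained a Gibbs posterior rate for a related threshold, the minimum clinically important difference, and the proof in \citet{syring.2021} takes the same approach. It counts brackets, invokes a maximal inequality that rests on chaining, and sums the resulting bounds over dyadic shells. It then bounds the normalizing constant with a further lemma and treats estimated class probabilities in a second proof. \citet{syring.martin.2023} avoid empirical processes by assuming that the exponentiated negative excess loss has mean below one. For a fixed learning rate and smooth positive densities this fails near the cutoff, where the excess loss has a mean of smaller order than its variance. The general contraction theorems of \citet{mildner.2026} take control of the empirical risk on shells as a hypothesis.

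Our proof rests on two observations. First, the intervals swept out as a cutoff moves away from its true value are nested. Kolmogorov's inequality therefore bounds the sampling error on all of them at once, by a linear function of their probability. Second, outside the target neighborhood the excess risk dominates that linear function. A single inequality then controls both the numerator and the denominator of the posterior, and no entropy bound, chaining, shells, or denominator lemma is needed.

The ingredients are classical. For the martingale property of the ratio of empirical to true probabilities, and for weighted bounds like our Lemma~\ref{lem:line}, see \citet{wellner.1978} and \citet{shorack.wellner.1986}. \citet{bai.1994} used the related H\'ajek--R\'enyi inequality to obtain change-point rates. Our bound \eqref{eq:key} is of the same type as Lemma~4.1 of \citet{kim.pollard.1990}, which is proved with shells, and the closing comparison of numerator and denominator is the standard one, also used by \citet{syring.2021}. What we add is the direct route from Kolmogorov's inequality to the posterior rate, and the sharper statement it yields.

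Sections~2 and 3 define the cutoff and its Gibbs posterior distribution. Section~4 states the concentration theorem and compares it with the original. Section~5 gives an example showing that the exponent in our rate cannot be improved and that the original statement needs a correction. Section~6 contains closing remarks, and the proofs are in Appendices~A and B.

\section{Youden's index and cutoff}

Let $X\in\RR$ be a test result and $Y\in\{1,\ldots,k\}$ a diagnostic category, with $k\geq2$ and joint distribution $P$. Write $p_j=P(Y=j)>0$ and $F_j(t)=P(X\leq t\mid Y=j)$. On the open set $\Theta=\{\theta\in\RR^{k-1}:\theta_1<\cdots<\theta_{k-1}\}$, equipped with any norm $\|\cdot\|$, define the risk
\[
R(\theta)=\sum_{j=1}^{k-1}\{F_{j+1}(\theta_j)-F_j(\theta_j)\}.
\]
The cutoff is the minimizer $\theta^\star\in\Theta$ of $R$, and Youden's index is $-R(\theta^\star)$. We denote the excess risk by $\Delta(\theta)=R(\theta)-R(\theta^\star)$. It is at most
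\[
S(\theta)=\sum_{j=1}^{k-1}\bigl\{|F_{j+1}(\theta_j)-F_{j+1}(\theta_j^\star)|+|F_j(\theta_j)-F_j(\theta_j^\star)|\bigr\}.
\]

\section{Posterior inference on the cutoff}

\subsection{Objective function}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent draws from $P$, with joint law $P^n$ and empirical measure $\PP_n$. Put $q_j=p_j$ if the class probabilities are known. If they are estimated, let $q_j$ be the sample proportion $\hat p_j=\PP_n(Y=j)$, with $q_j=1$ should the class be empty. In both cases Chebyshev's inequality gives
\begin{equation}
\label{eq:q}
1/q_j-1/p_j=O_P(n^{-1/2}).
\end{equation}
The objective function is
\[
R_n(\theta)=\sum_{j=1}^{k-1}\{F_{n,j+1}(\theta_j)-F_{n,j}(\theta_j)\},
\qquad F_{n,j}(t)=\frac{\PP_n(X\leq t,\,Y=j)}{q_j},
\]
and we write $\Delta_n(\theta)=R_n(\theta)-R_n(\theta^\star)$.

\subsection{Gibbs posterior distribution}

Given a prior distribution $\Pi$ on $\Theta$ and a learning rate $\omega_n>0$, which may depend on the data, the Gibbs posterior probability of a measurable set $A$ is
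\begin{equation}
\label{eq:gibbs}
\Pi_n(A)=\frac{\int_A e^{-n\omega_nR_n(\theta)}\,\Pi(d\theta)}{\int_\Theta e^{-n\omega_nR_n(\theta)}\,\Pi(d\theta)}
=\frac{\int_A e^{-n\omega_n\Delta_n(\theta)}\,\Pi(d\theta)}{\int_\Theta e^{-n\omega_n\Delta_n(\theta)}\,\Pi(d\theta)}.
\end{equation}

\section{Theoretical results}

\subsection{Concentration rate}

We work under Assumption~4.1 of \citet{syring.2021}, without its requirement that $\gamma>1/2$. The symbols $\lesssim$ and $\gtrsim$ denote inequality up to a positive constant factor.

\begin{assump}
\label{assump}
\leavevmode
\begin{enumerate}
\item[i.] On some neighborhood of $\theta^\star$ the prior has a density bounded away from zero.
\item[ii.] There are exponents $\gamma\geq\eta>0$ such that, for all small $\eps>0$,
\[
\|\theta-\theta^\star\|>\eps\ \Longrightarrow\ \Delta(\theta)\gtrsim\eps^\gamma,
\qquad
\|\theta-\theta^\star\|<\eps\ \Longrightarrow\ S(\theta)\lesssim\eps^\eta.
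\]
\end{enumerate}
\end{assump}

\begin{theorem}
\label{thm:main}
Suppose Assumption~\ref{assump} holds. Let $r_n\to0$ be a positive sequence such that
\begin{equation}
\label{eq:rate}
nr_n^{2\gamma-\eta}\to\infty
\qquad\text{and}\qquad
\frac{n\omega_nr_n^\gamma}{|\log r_n|}\to\infty\ \text{ in $P^n$-probability},
\end{equation}
and let $A_n=\{\theta:\|\theta-\theta^\star\|>r_n\}$. Then $\Pi_n(A_n)\to0$ in $P^n$-probability, whether the class probabilities are known or estimated.
\end{theorem}

In the regular case $\gamma=2$, $\eta=1$, we may take $r_n=M_nn^{-1/3}$ with $M_n\to\infty$ arbitrarily slowly, and any learning rate $\omega_n\gtrsim n^{-1/3}\log n$. For estimated class probabilities \citet{syring.2021} obtained the radius $M_nn^{-1/4}$.

\subsection{Comparison with the original statement}

\citet{syring.2021} writes the radius as $r_n=M_n\eps_n$, with $M_n>0$ and $\eps_n\to0$, and assumes
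\begin{equation}
\label{eq:old}
\gamma>1/2,\qquad r_n\to0,\qquad nr_n^{2\gamma-1}\to\infty,\qquad nr_n^\gamma/|\log r_n|\to\infty.
\end{equation}
The last condition is printed there without the absolute value, which is needed because $\log r_n<0$. Part a) of that theorem concerns known class probabilities. Part b) concerns estimated ones and also assumes $\eps_n^\gamma\gtrsim n^{-1/2}$. The learning rate is constant in the proof given there. Some restriction on it is necessary, since the posterior approaches the prior if $n\omega_n\to0$.

\begin{corollary}
\label{cor:old}
Suppose Assumption~\ref{assump} and \eqref{eq:old} hold, and $\omega_n$ is constant or, more generally, bounded away from zero. Then $\Pi_n(A_n)\to0$ in $P^n$-probability in each of the following cases:
\begin{enumerate}
\item[i.] $\eta\geq\min\{1,\gamma\}$, with known or estimated class probabilities;
\item[ii.] $\eta$ is arbitrary, $\eps_n^\gamma\gtrsim n^{-1/2}$ as in part b), and $M_n$ is bounded away from zero.
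\end{enumerate}
\end{corollary}

The corollary omits only the range $\eta<\min\{1,\gamma\}$ in part a), and the same range in part b) when $M_n$ may approach zero. The next section shows that both omitted assertions are false for every such pair $(\gamma,\eta)$. Theorem~\ref{thm:main} supplies the correct rate for them.

\section{Example}

Fix $0<\eta<\gamma$. Take $k=2$, $p_1=p_2=1/2$, the uniform prior on $[-1,1]$, and conditional densities
\[
f_j(x)=\frac{\eta}{2}\bigl\{|x|^{\eta-1}+(-1)^j\,\sign(x)\,|x|^{\gamma-1}\bigr\},\qquad 0<|x|<1,\quad j=1,2.
\]
These are nonnegative and integrate to one. Integration gives $\theta^\star=0$ and
\[
\Delta(\theta)=(\eta/\gamma)\min\{|\theta|,1\}^\gamma,\qquad S(\theta)=\min\{|\theta|,1\}^\eta,
\]
so Assumption~\ref{assump} holds. The classes are stochastically ordered, with $F_1>F_2$ on $(-1,1)$. To make the ordering strict on all of $\RR$, transform $X$ by an increasing bijection from $(-1,1)$ to $\RR$ that is the identity near zero. This affects neither the assumption nor the next result.

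\begin{proposition}
\label{prop:sharp}
In this example, if $r_n>0$ and $nr_n^{2\gamma-\eta}\to0$, then
\[
\liminf_{n\to\infty}P^n\{\Pi_n(A_n)\geq1/2\}>0
\]
for every choice of learning rates, with known or estimated class probabilities.
\end{proposition}

Thus the exponent $2\gamma-\eta$ in \eqref{eq:rate} cannot be lowered. Now let $\gamma>1/2$ and $\eta<\min\{1,\gamma\}$, and choose $\lambda$ with $\max\{2\gamma-1,\gamma\}<\lambda<2\gamma-\eta$. The radius $r_n=n^{-1/\lambda}$ satisfies \eqref{eq:old}, yet by Proposition~\ref{prop:sharp} the posterior does not concentrate at this radius. This contradicts part a) of the original statement, and writing $\eps_n=n^{-1/(2\gamma)}$ and $M_n=r_n/\eps_n$ contradicts part b) as printed. The discrepancy arises just before Lemma~2 of \citet{syring.2021}. The envelope of the loss differences over a ball of radius $\delta$ is taken there to have $L_2(P)$ norm $O(\delta^{1/2})$, whereas the assumption gives $O(\delta^{\eta/2})$.

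\section{Discussion}

The only probabilistic step in the proof of Theorem~\ref{thm:main} is a bound on the objective function, which involves neither the prior nor the learning rate. This is why data-dependent learning rates need no additional argument. Estimating the class probabilities does not slow the rate because the error in \eqref{eq:q} multiplies only the probability lying between $\theta_j$ and $\theta_j^\star$.

The method does rely on nested sets. The regions below covariate-dependent cutoff curves are not nested, and we have not addressed the separate consistency result for that setting in \citet[Theorem~4.2]{syring.2021}.

\appendix

\section{Proof of Theorem 4.1}

\subsection{Preliminary result}

We use Kolmogorov's inequality in its martingale form: if $Z_1,\ldots,Z_m$ is a square-integrable martingale and $a>0$, then $\max_i|Z_i|>a$ has probability at most $E(Z_m^2)/a^2$. Indeed, let $T$ be the first index with $|Z_T|>a$, or $m$ if there is none. Then $E(Z_T^2)\leq E(Z_m^2)$, and Markov's inequality applies to $Z_T^2$.

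\begin{lem}
\label{lem:line}
Let $G_{n,j}=F_{n,j}-F_j$. For any nonrandom sequences $x_n\in\RR$ and $v_n\in(0,1/2]$,
\[
\sup_{t\in\RR}\frac{|G_{n,j}(t)-G_{n,j}(x_n)|}{|F_j(t)-F_j(x_n)|+v_n}=O_P\bigl((nv_n)^{-1/2}\bigr).
\]
\end{lem}

\begin{proof}
Write $x=x_n$ and $v=v_n$. Let $D_1\supset\cdots\supset D_m$ be sets of $P$-probability at least $u>0$. Given which observations lie in $D_1,\ldots,D_i$, each observation in $D_i$ lies in $D_{i+1}$ with probability $P(D_{i+1})/P(D_i)$. Hence $Z_i=\PP_n(D_i)/P(D_i)-1$ is a martingale. Since $n\PP_n(D_m)$ is binomial, Kolmogorov's inequality gives
\begin{equation}
\label{eq:ratio}
P^n\bigl\{|\PP_n(D_i)-P(D_i)|>aP(D_i)\text{ for some }i\bigr\}\leq\frac{1-u}{nua^2}.
\end{equation}

Now let $\mathcal D$ be any finite nested family. Apply \eqref{eq:ratio} with $u=v$ to its members of probability at least $v$. Apply it again, with $u=1-v$ and with $av$ in place of $a$, to the complements of the other members. Taking complements does not change $|\PP_n(D)-P(D)|$, so
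\begin{equation}
\label{eq:line}
P^n\Bigl\{\sup_{D\in\mathcal D}\frac{|\PP_n(D)-P(D)|}{P(D)+v}>a\Bigr\}
\leq\frac{1-v}{nva^2}+\frac{1}{n(1-v)va^2}\leq\frac{3}{nva^2}.
\end{equation}
By monotone convergence the same bound holds for countable nested families.

Let $D_t=\{\min(x,t)<X\leq\max(x,t),\ Y=j\}$. These sets form two nested families, one for $t\geq x$ and one for $t<x$. By right-continuity in $t$, the supremum in \eqref{eq:line} over either family is unchanged if $t$ is restricted to the rationals. It is therefore $O_P((nv)^{-1/2})$. Finally,
\[
|G_{n,j}(t)-G_{n,j}(x)|\leq\frac{|\PP_n(D_t)-P(D_t)|}{q_j}+\Bigl|\frac1{q_j}-\frac1{p_j}\Bigr|P(D_t),
\]
and the lemma follows from \eqref{eq:q} and $P(D_t)\leq|F_j(t)-F_j(x)|$.
\end{proof}

\subsection{Proof of Theorem 4.1}

\begin{proof}
Put $d(\theta)=\min\{\|\theta-\theta^\star\|,1\}$. By Assumption~\ref{assump} ii.\ there are constants $0<c\leq C$ with
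\begin{equation}
\label{eq:global}
c\,d(\theta)^\gamma\leq\Delta(\theta)\leq S(\theta)\leq C\,d(\theta)^\eta\qquad\text{for all }\theta\in\Theta.
\end{equation}
Near $\theta^\star$ this follows by letting $\eps$ tend to $\|\theta-\theta^\star\|$. Elsewhere it follows from one fixed $\eps$ and the bound $S\leq2(k-1)$.

Write $r=r_n$ and take $n$ large enough that $r^\eta\leq1/2$. The difference $\Delta_n(\theta)-\Delta(\theta)$ is a signed sum of the $2(k-1)$ increments $G_{n,l}(\theta_j)-G_{n,l}(\theta_j^\star)$ with $l\in\{j,j+1\}$. Apply Lemma~\ref{lem:line} to each, with $x_n=\theta_j^\star$ and $v_n=r^\eta$, and let $W_n$ be the largest of the resulting suprema. For all $\theta\in\Theta$,
\begin{equation}
\label{eq:key}
|\Delta_n(\theta)-\Delta(\theta)|\leq W_n\{S(\theta)+2kr^\eta\}\leq\delta_n\max\{d(\theta),r\}^\gamma,
\end{equation}
where $\delta_n=(C+2k)W_nr^{\eta-\gamma}$. The second inequality uses \eqref{eq:global} and the fact that $\rho^\eta\leq r^{\eta-\gamma}\rho^\gamma$ for $\rho\geq r$, which holds because $\gamma\geq\eta$. By the lemma, $\delta_n=O_P((nr^{2\gamma-\eta})^{-1/2})$, so the event $\{\delta_n\leq c/4\}$ has probability tending to one.

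Let $B_n$ be the ball about $\theta^\star$ of radius $\{cr^\gamma/(4C)\}^{1/\eta}$, which is at most $r$. On the event $\{\delta_n\leq c/4\}$, \eqref{eq:global} and \eqref{eq:key} give
\[
\Delta_n\geq\tfrac34cr^\gamma\ \text{ on }A_n,\qquad \Delta_n\leq\tfrac12cr^\gamma\ \text{ on }B_n.
\]
Assumption~\ref{assump} i.\ gives $\Pi(B_n)\gtrsim r^{(k-1)\gamma/\eta}$. Restricting the denominator of \eqref{eq:gibbs} to $B_n$, we obtain on the same event
\[
\Pi_n(A_n)\leq\frac{e^{-cn\omega_nr^\gamma/4}}{\Pi(B_n)}
\lesssim\exp\Bigl\{-\frac c4\,n\omega_nr^\gamma+\frac{(k-1)\gamma}{\eta}\,|\log r|\Bigr\}.
\]
By \eqref{eq:rate} the right side tends to zero in probability.
\end{proof}

\subsection{Proof of Corollary 4.2}

\begin{proof}
The last condition in \eqref{eq:old} gives the second condition in \eqref{eq:rate}, so it remains to show that $nr_n^{2\gamma-\eta}\to\infty$. If $\eta\geq1$, this quantity is eventually at least $nr_n^{2\gamma-1}$. If $\eta=\gamma$, it equals $nr_n^\gamma$. Both diverge by \eqref{eq:old}, which settles case i. In case ii.\ we have $nr_n^{2\gamma}\gtrsim1$, so $nr_n^{2\gamma-\eta}\gtrsim r_n^{-\eta}\to\infty$.
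\end{proof}

\section{Proof of Proposition 5.1}

\begin{proof}
Write $r=r_n$ and $s=n^{-1/(2\gamma-\eta)}$. Then $r=o(s)$, $s^\eta/n=s^{2\gamma}$, and $ns^\eta=s^{-2(\gamma-\eta)}\to\infty$. We compare the posterior masses of $I=[-r,r]$ and $J=[s-r,s+r]$, which for large $n$ are disjoint subsets of $[-1,1]$.

With known class probabilities, $\Delta_n(s)$ is the average of $n$ independent copies of $2(-1)^Y1(0<X\leq s)$. This variable is bounded by $2$ in absolute value, and has mean $(\eta/\gamma)s^\gamma$ and variance $\{2+o(1)\}s^\eta$. Since $ns^\eta\to\infty$, Lindeberg's central limit theorem gives
\begin{equation}
\label{eq:clt}
\Delta_n(s)/s^\gamma\to\nm(\eta/\gamma,\,2)\quad\text{in distribution}.
\end{equation}
By \eqref{eq:q}, estimating the class probabilities changes $\Delta_n(s)$ by $O_P(n^{-1/2})\,\PP_n(0<X\leq s)=O_P(n^{-1/2}s^\eta)=o_P(s^\gamma)$. So \eqref{eq:clt} holds in that case too.

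Next apply Lemma~\ref{lem:line} at $x_n=0$ and at $x_n=s$, with
\[
v_n=P(X\in I\cup J)=r^\eta+\tfrac12\{(s+r)^\eta-(s-r)^\eta\}=o(s^\eta).
\]
It shows that $R_n-R$ varies by $O_P((v_n/n)^{1/2})=o_P(s^\gamma)$ over each of $I$ and $J$. The formula for $\Delta$ shows that $R$ varies by $o(s^\gamma)$ over each. Therefore
\[
\sup_{|t|\leq r}|R_n(s+t)-R_n(t)-\Delta_n(s)|=o_P(s^\gamma).
\]
By \eqref{eq:clt}, the probability that $\Delta_n(s)<-s^\gamma$ has a positive limit. Hence, with probability bounded away from zero for large $n$, we have $R_n(s+t)<R_n(t)$ for all $|t|\leq r$. The prior is uniform, so on this event, whatever the learning rate,
\[
\Pi_n(A_n)\geq\Pi_n(J)\geq\Pi_n(I)=1-\Pi_n(A_n).\qedhere
\]
\end{proof}

\end{document}
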